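# Long Maturities from Short Ones: Sharp Thresholds for Option-Implied Term Structures

Claude

*Autonomous unpublished manuscript*

JEL classification: C14, C58, G12, G13

**Abstract**

Options are liquid only up to some maturity $T$. This paper determines how much liquid prices reveal about longer maturities when the state is a time-homogeneous Markov process of unknown form. The main restriction is a bound $K$ on the mean time needed to travel between two states drawn from the stationary law. For reversible states, which include ergodic scalar diffusions, and $T>4K$, two models' disagreement about long-dated options is at most an explicit multiple of their disagreement about liquid ones. The bound is in a discounted $L^2$ norm and allows arbitrary leverage and price jumps. For the VIX term structure, with a bounded variance rate and $n$ noisy swap rates on a grid in $(0,T]$, there are three regimes. The long end cannot be estimated uniformly consistently if $T\le K$. It can be estimated at a polynomial rate, necessarily slower than $\sqrt n$, if $K<T<4K$. It can be estimated at rate $\sqrt n$, uniformly up to infinite maturity, if $T>4K$. Without reversibility, the sharp threshold for the option surface and for the long-run swap rate is $8K$ instead of $4K$.

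Key words: extrapolation, Kemeny's constant, minimax rates, options, term structures, variance swaps, VIX

## 1 Introduction

Much of the economic interest in option-implied term structures lies at long maturities, while most of the trading takes place at short ones. Empirical work therefore transfers information from the short end to the long end. Vogt (2014) does so with a sieve fitted to all maturities at once. He obtains $\sqrt n$ confidence intervals for the VIX term structure under the assumption that its values are regular functionals of the option surface.

Beyond the quoted maturities, that assumption needs a source. Static no-arbitrage restrictions do not supply one, because variance after the last liquid date can be raised without changing any liquid price. An affine model supplies one, but then the answer depends on its functional form.

This paper shows that time homogeneity and a bound on the speed of mean reversion are enough, provided the liquid range is long enough, and it finds the required length. The relevant measure of speed is the *access time*: the expected time the state needs to travel between two independent draws from its stationary law. Suppose it is at most $K$.

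The first result concerns the whole option surface. If the state is reversible and $T>4K$, pricing errors at long maturities are bounded by an explicit constant times pricing errors at liquid maturities, in a discounted $L^2$ norm. The constant does not depend on the number of states, the smoothness of the coefficients, the leverage effect or the law of price jumps. If $T<4K$, no such constant exists.

The second result is a minimax theory for the variance swap curve, with a bounded variance rate and a dense grid of liquid maturities. Consistent extrapolation is possible exactly when $T>K$. The parametric rate is attainable when $T>4K$, together with a finite-sample confidence band, and is unattainable when $T<4K$. With several additive variance factors, the first threshold is the largest access time and the second is four times their sum.

Three further results describe the role of the assumptions. Dropping reversibility doubles the threshold $4K$, both for the surface and for the long-run swap rate. A scalar diffusion with infinite access time, such as Heston's, does not permit $\sqrt n$ extrapolation of a nonparametric variance rate even when its dynamics are known. Finally, the access time gives a sharp bound on the volatility of long-dated forward variance.

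The paper draws on work in finance and in analysis. Variance term structures have been studied with parametric models by Egloff et al. (2010), Filipović et al. (2016), Dew-Becker et al. (2017) and Aït-Sahalia et al. (2020). Stein (1989) and Giglio and Kelly (2018) compare the long end with a linear extrapolation of the short end. Bondarenko et al. (2026) show that an incomplete strike range leaves the VIX unbounded. That problem is separate, and I assume it away at the liquid maturities.

On the mathematical side, stable continuation of exponential sums whose exponents have summable reciprocals goes back to Schwartz (1943); see also Fattorini and Russell (1971) and Borwein and Erdélyi (1997). There the exponents are given, whereas here they are unknown and may cluster. Related range inequalities appear in Erdélyi (2017), and a minimal observation time arises in the control problem of Coron and Guerrero (2005). Brown and Grabovsky (2024) find a power-law loss for general completely monotone functions. Lemma A.4(i) below is a form of Bernstein's inequality in model spaces (Dyakonov (2002)). The access time is Kemeny's constant, whose spectral formula is classical (Aldous and Fill (2002)). To my knowledge, the surface inequality and the sharp statistical thresholds are new.

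## 2 Main Idea

Let $X_\tau$ be the log of the underlying price at $\tau$ divided by today's forward price. Expectations are risk-neutral and interest rates are deterministic. The synthetic variance swap, or squared VIX, is $SVS(\tau)=-2\mathbb E[X_\tau]/\tau$ (Carr and Wu (2009)). If a Markov state $Y$ drives volatility and jump risk, then

$$SVS(\tau)=\frac1\tau\int_0^\tau f(t)\,dt,\qquad f(t)=\mathbb E[h(Y_t)],\tag{2.1}$$

where the variance rate $h$ is spot variance plus the contribution of jumps.

For a reversible chain, $f$ is a constant plus a sum of exponentials $e^{-\lambda_kt}$, and $\sum_k1/\lambda_k$ equals the access time. A sum of such exponentials can stay negligible for a while and become large later. However, the center of its $L^2$ mass cannot lie beyond $2\sum_k1/\lambda_k$. Two candidate models bring two sets of exponents, so their difference can stay hidden until $4K$ and no longer.

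The same argument applies to the characteristic function of $X_\tau$. Its exponents are complex and vary with the frequency, but its pricing matrix is dominated entry by entry by the transition matrix of $Y$. This gives one bound for all frequencies, and hence for all strikes.

The lower threshold has a different origin. Hiding until $4K$ requires cancellations that bounded variance rates can produce only at a very small scale. A difference of fixed size can hide only until $K$. Between the two thresholds, extrapolation is consistent but slow.

## 3 Estimation Framework

### 3.1 Models

A *state process* is a positive recurrent, time-homogeneous Markov process $Y$ that has local times, as made precise in Assumption A.1. Irreducible finite chains and regular positive recurrent scalar diffusions qualify. With stationary law $\pi$ and hitting times $H_y$, the access time is

$$K(Y)=\iint\mathbb E_x[H_y]\,\pi(dx)\pi(dy).$$

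The process is *reversible* if its semigroup is symmetric on $L^2(\pi)$. Scalar diffusions are always reversible.

A *return model* is a strong Markov pair $(X,Y)$ in which $X$ is càdlàg, $X_0=0$, and the future of $Y$ and of the increments of $X$ depends on the past only through the current state. Leverage and state-dependent price jumps are unrestricted. Let

$$O(\tau,z)=\mathbb E\big[(1-e^{X_\tau-z})^+\big]$$

be the put price per unit of discounted strike at log-moneyness $z$.

For swap curves I allow $p$ factors. Fix $\bar v>0$ and $K_1,\dots,K_p>0$. The class $\mathcal V$ consists of the curves (2.1) with

$$f(t)=\sum_{j=1}^p\mathbb E[h_j(Y^j_t)],\qquad 0\le h_j\le\bar v,\qquad K(Y^j)\le K_j,$$

where each $Y^j$ is a reversible state process. The dynamics, the initial states and the measurable functions $h_j$ are all unknown. Write

$$K_{\max}=\max_jK_j,\qquad K_\Sigma=\sum_jK_j,\qquad SVS(\infty)=\sum_j\pi_j(h_j).$$

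The class $\mathcal V^{\rm gen}$ has one factor with $K(Y)\le K$, which need not be reversible.

### 3.2 Data and Estimator

The observations are

$$Z_i=SVS(\tau_i)+\varepsilon_i,\qquad \tau_i=iT/n,\qquad i=1,\dots,n.$$

The errors are independent, with mean zero and variance at most $\sigma_e^2>0$. For a candidate curve $S$, define

$$J_n(S)=\max_{l\le n}\Big|\frac Tn\sum_{i\le l}\tau_i\,[Z_i-S(\tau_i)]\Big|.\tag{3.1}$$

The estimator is a member of the class that minimizes $J_n$ to within $1/n$. It can be chosen measurably from a countable subclass. The confidence band at level $1-\beta$ is the envelope of all members with $J_n(S)\le T^2\sigma_e/\sqrt{n\beta}$.

The minimax risk is

$$R_n=\inf_{\hat S}\ \sup\ \mathbb E\sup_{T\le\tau\le\infty}|\hat S(\tau)-SVS(\tau)|,$$

where the outer supremum runs over the class and the error laws. Let $R_n^\infty\le R_n$ be the minimax risk for $SVS(\infty)$ alone. Constants below may depend on $T$, $\bar v$, $\sigma_e$ and the class, but not on $n$.

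## 4 Main Results

### 4.1 The Option Surface

For two return models, put $e(\tau)^2=\int_{\mathbb R}[O(\tau,z)-\tilde O(\tau,z)]^2dz$.

**Proposition 1.** *Consider return models with access time at most $K$. Set $T^*=4K$ if their states are required to be reversible, and $T^*=8K$ otherwise.*

*(i) If $\alpha>0$ and $\Delta=T^*+4/\alpha<T$, then any two such models satisfy*

$$\int_T^\infty e^{-2\alpha\tau}e(\tau)^2d\tau\le\frac{\Delta}{T-\Delta}\int_0^Te^{-2\alpha\tau}e(\tau)^2d\tau.\tag{4.1}$$

*(ii) If $T<T^*$, then for every $\alpha>0$ the inequality fails with any finite constant in place of $\Delta/(T-\Delta)$.*

*Proof.* Appendix B. □

Thus, when $T>T^*$, any model in the class that is fitted to the liquid surface converges as fast in $L^2$ on each bounded range of longer maturities. It need not have the same state space as the true model.

### 4.2 The VIX Term Structure

**Proposition 2.** *For the class $\mathcal V$:*

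*(i) If $T\le K_{\max}$, then $R_n^\infty\ge\bar v/2$ for every $n$.*

*(ii) If $K_{\max}<T<4K_\Sigma$, there are $0<\gamma_1\le\gamma_2<1/2$ such that*

$$cn^{-\gamma_2}\le R_n^\infty\le R_n\le Cn^{-\gamma_1}.$$

*(iii) If $T>4K_\Sigma$, then*

$$cn^{-1/2}\le R_n^\infty\le R_n\le Cn^{-1/2}.$$

*The estimator of Section 3.2 attains the upper bounds. The band covers the whole curve with probability at least $1-\beta$ for every $n$. In case (iii) its width on $[T,\infty]$ is at most $C/\sqrt{n\beta}$.*

*Proof.* Appendix B. □

The lower bounds hold with Gaussian errors. They persist if each variance factor must be a reflected diffusion with smooth coefficients (Remark B.1).

**Proposition 3.** *For the class $\mathcal V^{\rm gen}$, the risk $R_n^\infty$ is of order $n^{-1/2}$ if $T>8K$. If $T<8K$, then $R_n^\infty\ge cn^{-\gamma}$ for some $\gamma<1/2$.*

*Proof.* Appendix B. □

The next result shows that the access time matters for each diffusion individually.

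**Proposition 4.** *Fix a regular positive recurrent scalar diffusion $Y$, an interior initial state and any $T>0$. Let the class consist of the curves (2.1) in which only $h$, with $0\le h\le\bar v$, is unknown. If $K(Y)<\infty$, then $R_n=O(n^{-1/2})$. If $K(Y)=\infty$, then $\sqrt n\,R_n^\infty\to\infty$.*

*Proof.* Appendix B. □

*Remark 4.1.* For $dV=b(V)dt+a(V)dW$ with stationary density $\pi$ and distribution function $\Pi$, the commute-time formula for diffusions gives

$$K(V)=\int\frac{2\,\Pi(v)[1-\Pi(v)]}{a(v)^2\pi(v)}\,dv.$$

This is infinite for the square-root process with linear drift. It becomes finite if variance is reflected at a cap, or if the drift has a negative quadratic term.

For a sense of scale, take $dV=5(\theta-V)dt+\sqrt{V(1-V)}\,dW$ with time in years. Its eigenvalues are $k(k+9)/2$, so $K\approx0.63$ and $4K\approx2.5$. Under this bound, one year of liquid maturities falls in the slow regime.

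## 5 Application: The Volatility of Forward Variance

Tests of excess volatility ask whether the long end moves too much relative to the short end. The following restriction does not require affine dynamics.

Fix a model in $\mathcal V$ and a tenor $\delta>0$. Consider the forward swap rate $\delta^{-1}\int_\tau^{\tau+\delta}f(t)dt$. Let $G(\tau)$ be its change between two dates, that is, between two initial states of the same model.

**Proposition 5.** *For every model in $\mathcal V$ and every pair of states, $\int_0^\infty(\tau-2K_\Sigma)\,G(\tau)^2d\tau\le0$. In particular, for $T>2K_\Sigma$,*

$$\int_T^\infty G(\tau)^2d\tau\le\frac{2K_\Sigma}{T-2K_\Sigma}\int_0^TG(\tau)^2d\tau.$$

*The factor $2$ in the first inequality cannot be lowered, even for $p=1$.*

*Proof.* Appendix B. □

The bound holds state by state, so it can be averaged under the physical measure without modeling risk premia. It also makes the choice of $K_\Sigma$ refutable. The mean maturity of forward variance movements, weighted by their squares, must not exceed $2K_\Sigma$.

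## 6 Conclusion

In reversible Markov models with access time at most $K$, the long end of an option-implied term structure can be estimated without loss of rate once liquid maturities extend beyond $4K$. For swap rates with a bounded variance rate, a shorter range costs a power of $n$, and a range of at most $K$ rules out uniform consistency.

The results take the bound $K$ as given and require dense, untruncated data at the liquid maturities. Their constants can be large. I have not determined the exact exponent in the intermediate regime or the exact rates at $T=4K_\Sigma$ and $T=8K$.

## References

Aït-Sahalia Y, Karaman M, Mancini L. 2020. The term structure of equity and variance risk premia. *Journal of Econometrics* **219**.

Aldous D, Fill JA. 2002. *Reversible Markov Chains and Random Walks on Graphs*. Online monograph.

Bondarenko O, Dillschneider Y, Schneider P, Trojani F. 2026. What can you really tell from option prices? Swiss Finance Institute Research Paper 26-49.

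Borwein P, Erdélyi T. 1997. Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces. *Journal of the American Mathematical Society* **10**.

Brown HJ, Grabovsky Y. 2024. On feasibility of extrapolation of completely monotone functions. *SIAM Journal on Mathematical Analysis* **56**.

Carr P, Wu L. 2009. Variance risk premiums. *Review of Financial Studies* **22**.

Chen ZQ, Fukushima M. 2012. *Symmetric Markov Processes, Time Change, and Boundary Theory*. Princeton University Press.

Coron JM, Guerrero S. 2005. Singular optimal control: a linear 1-D parabolic-hyperbolic example. *Asymptotic Analysis* **44**.

Dew-Becker I, Giglio S, Le A, Rodriguez M. 2017. The price of variance risk. *Journal of Financial Economics* **123**.

Dyakonov KM. 2002. Differentiation in star-invariant subspaces I. *Journal of Functional Analysis* **192**.

Egloff D, Leippold M, Wu L. 2010. The term structure of variance swap rates and optimal variance swap investments. *Journal of Financial and Quantitative Analysis* **45**.

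Erdélyi T. 2017. Inequalities for exponential sums. *Sbornik: Mathematics* **208**.

Fattorini HO, Russell DL. 1971. Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis* **43**.

Filipović D, Gourier E, Mancini L. 2016. Quadratic variance swap models. *Journal of Financial Economics* **119**.

Giglio S, Kelly B. 2018. Excess volatility: beyond discount rates. *Quarterly Journal of Economics* **133**.

Itô K, McKean HP. 1965. *Diffusion Processes and Their Sample Paths*. Springer.

Kotani S, Watanabe S. 1982. Krein's spectral theory of strings and generalized diffusion processes. *Lecture Notes in Mathematics* **923**.

Schwartz L. 1943. *Étude des sommes d'exponentielles réelles*. Hermann.

Stein J. 1989. Overreactions in the options market. *Journal of Finance* **44**.

Vogt E. 2014. Option-implied term structures. Federal Reserve Bank of New York Staff Report 706.

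## A Definitions and Preliminary Results

Throughout, $\hat F(s)=\int_0^\infty e^{-st}F(t)dt$.

### A.1 Reduction to Finite Chains

**Assumption A.1.** $Y$ is a Borel right Markov process with invariant probability $\pi$, and $\mathbb E_xH_y<\infty$ for all states $x,y$. There is a jointly measurable family of continuous additive functionals $\ell^y$, where $\ell^y$ has support $\{y\}$. Almost surely, $\ell_u^y/u\to1$ as $u\to\infty$, and

$$\int_0^ug(Y_t)dt=\int g(y)\,\ell^y_u\,\pi(dy)\qquad\text{for bounded measurable }g.$$

**Lemma A.2.** *Let $K(Y)<\infty$, let $h$ be bounded, and fix finitely many initial states. There are irreducible chains $Y^N$ on finite subsets of the state space, with generators $Q_N$ and stationary laws $\pi_N$, that have the following properties.*

*(i) $K(Y^N)\to K(Y)$ and $\pi_N(h)\to\pi(h)$. If $Y$ is reversible, so is $Y^N$.*

*(ii) For each initial state there are initial laws for $Y^N$ such that $\int_0^\tau\mathbb Eh(Y^N_t)dt\to\int_0^\tau\mathbb Eh(Y_t)dt$ locally uniformly in $\tau$.*

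*(iii) If $(X,Y)$ is a return model and $\xi\in\mathbb R$, then for almost every $t$, $\mathbb Ee^{i\xi X_t}$ is the limit of functions $w_N'e^{t\Psi_N}\mathbf 1$ of modulus at most one. Here $|e^{t\Psi_N}|\le e^{tQ_N}$ entry by entry.*

*Proof.* Draw $y_1,y_2,\dots$ independently from $\pi$, and set

$$A_N(u)=\frac1N\sum_{k\le N}\ell_u^{y_k},\qquad A_N^h(u)=\frac1N\sum_{k\le N}h(y_k)\ell_u^{y_k}.$$

By the laws of large numbers for averages and U-statistics, and Fubini's theorem, we can fix the sequence so that:

- $N^{-1}\sum_kh(y_k)\to\pi(h)$ and $N^{-2}\sum_{k,l}\mathbb E_{y_k}H_{y_l}\to K(Y)$;
- almost surely, $A_N(u)\to u$ and $A_N^h(u)\to\int_0^uh(Y_t)dt$ for all rational $u$.

By monotonicity, the last two limits are locally uniform.

Let $a_N$ be the right-continuous inverse of $A_N$, and put $(X^N_t,Y^N_t)=(X_{a_N(t)},Y_{a_N(t)})$. By the strong Markov property, $Y^N$ is an irreducible chain on $\{y_1,\dots,y_N\}$. Since $\ell_u^y/u\to1$, its stationary law is the empirical law of these points. Time changes by additive functionals preserve reversibility (Chen and Fukushima (2012, Section 5.2)).

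The processes $Y$ and $Y^N$ make the same round trips between two sample points, and $A_N(u)/u\to1$ as $u\to\infty$. By the renewal theorem their mean round-trip times agree. Hence $K(Y^N)=N^{-2}\sum_{k,l}\mathbb E_{y_k}H_{y_l}$, which proves (i).

Next, $a_N(t)\to t$ and $\int_0^\tau h(Y_t^N)dt=A_N^h(a_N(\tau))$. Bounded convergence gives (ii) pointwise, and the functions involved are uniformly Lipschitz.

Finally, the matrices $\mathbb E_x[e^{i\xi X_t^N};Y_t^N=y]$ form a right-continuous semigroup $e^{t\Psi_N}$ dominated by $e^{tQ_N}$. Take $w_N(y)=\mathbb E[e^{i\xi X_0^N};Y_0^N=y]$. For all but countably many $t$, $X$ is almost surely continuous at $t$, so $X_t^N\to X_t$. This gives (iii). □

**Lemma A.3.** *Let an irreducible finite chain have generator $Q$ and access time $K$. The nonzero eigenvalues $\lambda_k$ of $-Q$ satisfy $\sum_k1/\lambda_k=K$ and $|\lambda_k|\ge1/(2K)$. For $\alpha>0$,*

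$$\operatorname{tr}(\alpha-Q)^{-1}\le1/\alpha+2K.$$

*If the chain is reversible, $2K$ can be replaced by $K$.*

*Proof.* The matrix $Z=\int_0^\infty(e^{tQ}-\mathbf 1\pi')dt$ has eigenvalues $0$ and $1/\lambda_k$. Its entries are $Z_{xy}=\pi_y(\mathbb E_\pi H_y-\mathbb E_xH_y)$, and $\sum_y\pi_y\mathbb E_xH_y=K$ for every $x$ (Aldous and Fill (2002, Chapter 2)). So its trace is $K$ and its absolute row sums are at most $2K$. This proves the first two claims. In the reversible case the $\lambda_k$ are positive, and the trace bound follows.

In general, the strong Markov property gives

$$\pi_y/\alpha=\mathbb E_\pi[e^{-\alpha H_y}]\,(\alpha-Q)^{-1}_{yy}.$$

By stationarity, $\mathbb P_\pi(t<H_y\le t+\delta)$ is the probability of no visit to $y$ in $[-t,0]$ and a visit in $(0,\delta]$. It is therefore nonincreasing in $t$. By Khinchine's representation of unimodal laws, $H_y$ is distributed as $UM$, with $U$ uniform on $[0,1]$ and $M\ge0$ independent of $U$. Using $(1-e^{-x})/x\ge1/(1+x)$ and Jensen's inequality,

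$$\mathbb E_\pi e^{-\alpha H_y}\ge\mathbb E\frac1{1+\alpha M}\ge\frac1{1+2\alpha\mathbb E_\pi H_y}.$$

Thus $(\alpha-Q)^{-1}_{yy}\le\pi_y(1/\alpha+2\mathbb E_\pi H_y)$. Sum over $y$. □

### A.2 Continuation of Exponential Sums

**Lemma A.4.** *Let $\hat F(s)=P(s)/\prod_{k=1}^m(s+\lambda_k)$, with $\deg P<m$ and $\operatorname{Re}\lambda_k\ge0$. Suppose that, for some $\alpha>0$,*

$$d(\omega):=2\sum_k\operatorname{Re}\frac1{\alpha+i\omega+\lambda_k}\le\Delta\qquad\text{for all }\omega\in\mathbb R.$$

*(i) We have $\int_0^\infty(t-\Delta)e^{-2\alpha t}|F|^2dt\le0$. Hence, for $T>\Delta$,*

$$\int_T^\infty e^{-2\alpha t}|F|^2dt\le\frac\Delta{T-\Delta}\int_0^Te^{-2\alpha t}|F|^2dt.$$

*(ii) Let $T>\Delta$ and $\epsilon=\sup_{[0,T]}|F|$. Suppose each nonzero $\lambda_k$ has modulus at least $2r$, where $0<r\le\alpha/2$. Let $F_0$ be the polynomial part of $F$, arising from the pole at zero. Its coefficients are bounded by $C\epsilon$. If all $\lambda_k$ are real, then also $|F'(t)-F_0'(t)|\le C\epsilon$ for $t\ge T$. Here $C$ depends only on $(\alpha,\Delta,T,r)$.*

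*Proof.* (i) Put $u(t)=e^{-\alpha t}F(t)$ and write $\hat F=BE$, where

$$B(s)=\prod_k\frac{2\alpha+\bar\lambda_k-s}{s+\lambda_k}.$$

On the line $s=\alpha+i\omega$ we have $|B|=1$ and $i\partial_\omega\log B=d(\omega)$. The rational function $E$ vanishes at infinity and has all its poles to the right of this line. So $E(\alpha+i\omega)$ is the Fourier transform of a function $g$ supported on $(-\infty,0]$, with $\|g\|_2=\|u\|_2$. Plancherel's theorem gives

$$\int t|u|^2dt=\frac1{2\pi}\int i\partial_\omega(BE)\,\overline{BE}\,d\omega=\frac1{2\pi}\int d(\omega)|E|^2d\omega+\int t|g|^2dt\le\Delta\|u\|_2^2.$$

It follows that $(T-\Delta)\int_T^\infty|u|^2\le\int_0^T(\Delta-t)|u|^2\le\Delta\int_0^T|u|^2$.

(ii) By (i), $\|u\|_2\le C\epsilon$. For $s=x+i\omega$ with $x\le\alpha/2$, the Cauchy–Schwarz inequality gives

$$|E(s)|\le\frac{\|g\|_2}{\sqrt{2(\alpha-x)}}\le C\epsilon.$$

Each factor of $B$ has squared modulus $1+4(\alpha+\operatorname{Re}\lambda_k)(\alpha-x)/|s+\lambda_k|^2$. Also $|\alpha+i\omega+\lambda_k|\le|s+\lambda_k|+\alpha-x$. Therefore

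$$\log|B(s)|\le(\alpha-x)\,\Delta\Big(1+\frac{\alpha-x}{\min_k|s+\lambda_k|}\Big)^2.\tag{A.1}$$

On $|s|=r$ the minimum is at least $r$, so $|\hat F|\le C\epsilon$ there. The formula $F_0(t)=(2\pi i)^{-1}\oint_{|s|=r}e^{st}\hat F(s)ds$ then bounds the coefficients of $F_0$.

For real exponents, choose $\eta\in(0,1)$ with $(1+\eta)^2\Delta<T$. Let $\Gamma$ be the contour $s=-r-\eta|\omega|+i\omega$, which separates zero from the other poles. On $\Gamma$ the minimum in (A.1) is at least $\max(|\omega|,r/2)$. Hence

$$\log|B(s)|\le C+(1+\eta)^2\Delta\,\eta|\omega|.$$

Now $F'(t)-F_0'(t)=(2\pi i)^{-1}\int_\Gamma se^{st}B(s)E(s)ds$. For $t\ge T$ the integrand is at most

$$C\epsilon\,(1+|\omega|)\exp\{-\eta|\omega|\,[T-(1+\eta)^2\Delta]\},$$

whose integral is at most $C\epsilon$. □

**Lemma A.5.** *Let $K<K'<K''$. There are $\eta',C>0$ with the following property. For every reversible irreducible finite chain with access time at most $K$, every initial law and every $0\le h\le\bar v$, the entire function $f(t)=\mathbb Eh(Y_t)$ satisfies $|f|\le C$ on the rectangle*

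$$K'\le\operatorname{Re}t\le K'',\qquad|\operatorname{Im}t|\le\eta'.$$

*Proof.* It suffices to treat a fixed initial state $x$. Order the eigenvalues of $-Q$ as $0=\lambda_0<\lambda_1\le\cdots$, and let $D(s)=\prod_{k\ge1}(1+s/\lambda_k)$.

For a self-avoiding path $\gamma$ starting at $x$, delete the states of $\gamma$ from $-Q$. Let $\mu^\gamma_1\le\mu^\gamma_2\le\cdots$ be the eigenvalues of the remaining matrix, padded with $+\infty$. They are positive. Put $D_\gamma(s)=\prod_k(1+s/\mu_k^\gamma)$.

The standard path expansion of a cofactor is

$$\operatorname{adj}(s-Q)_{xy}=\sum_{\gamma:x\to y}\Big(\prod_{(v,w)\in\gamma}Q_{vw}\Big)\det(s-Q)|_{\gamma^c}.$$

Hence there are weights $p_\gamma\ge0$, independent of $s$ and $h$, such that

$$s\hat f(s)=\sum_\gamma p_\gamma\,h(\text{end of }\gamma)\,\frac{D_\gamma(s)}{D(s)}.$$

Taking $h=1$ gives $\sum_\gamma p_\gamma D_\gamma=D$. Comparing constant and linear coefficients yields $\sum p_\gamma=1$ and $\sum p_\gamma/\mu_1^\gamma\le K$.

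Choose $\eta>0$ with $(1+\eta^2)K<K'$, and let $s=1-\eta|\omega|+i\omega$. For $u\ge0$,

$$-\operatorname{Re}\frac s{1+su}=-\frac{\operatorname{Re}s+u|s|^2}{|1+su|^2}\le(1+\eta^2)\,\eta|\omega|.$$

This is clear if $\operatorname{Re}s\ge0$. Otherwise $|\operatorname{Re}s|\le\eta|\omega|$ and $|1+su|^2\ge\omega^2/|s|^2\ge1/(1+\eta^2)$.

By Cauchy interlacing, $\mu^\gamma_{k+1}\ge\lambda_k$. Integrate the last display over $u\in[1/\mu^\gamma_{k+1},1/\lambda_k]$ and sum over $k\ge1$. This gives

$$\Big|\frac{D_\gamma(s)}{D(s)}\Big|\le\Big(1+\frac{|s|}{\mu_1^\gamma}\Big)e^{(1+\eta^2)K\eta|\omega|},\qquad\text{so}\qquad|\hat f(s)|\le\bar v\Big(\frac1{|s|}+K\Big)e^{(1+\eta^2)K\eta|\omega|}.$$

Invert the Laplace transform along this contour. The integral converges uniformly on the rectangle whenever $\eta'<\eta[K'-(1+\eta^2)K]$. □

### A.3 Pairs of Models That Are Hard to Distinguish

**Lemma A.6.** *Consider $\mathcal V$ with $T<4K_\Sigma$, or $\mathcal V^{\rm gen}$ with $T<8K$. There are $a>0$, $A>1$ and, for all large even $m$, exponential sums $F_m$ such that:*

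*(i) $|F_m|+|F_m'|\le e^{-am}$ on $[0,T]$.*

*(ii) The constant term of $F_m$ has a positive lower limit as $m\to\infty$. So does $\hat F_m(s)$ for each fixed $s>0$.*

*(iii) $\bar vA^{-m}F_m=f-\tilde f$ for two finite-state models in the class.*

*Proof.* **Step 1: A common estimate.** Choose $L$ so that $2L$ lies strictly between $T$ and the threshold. Choose $\theta\in(0,1)$ with $T<(1+\theta)L$. Then choose $x\in(0,1)$ so small that

$$b:=\Big(\frac{1+x}{1-x}\Big)^2<\frac1\theta,\qquad a_0:=\log(1+x)-\theta\log(1-x)-\frac{xT}L>0.$$

Put $R=m/L$, $q=\lfloor\theta m\rfloor$ and $\Phi(s)=(1-s/R)^q(1+s/R)^{-m}$. Bernoulli's inequality gives

$$1+\frac{y^2}{(1-x)^2}\le\Big(1+\frac{y^2}{(1+x)^2}\Big)^b.$$

Thus, on the line $s=R(x+iy)$, for $0\le t\le T$ and large $m$,

$$|e^{st}\Phi(s)|\le Ce^{-a_0m}\Big(1+\frac{y^2}{(1+x)^2}\Big)^{-(1-\theta b)m/2}\le\frac{Ce^{-a_0m}}{(1+y^2)^2}.\tag{A.2}$$

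In both cases below, $|\hat F_m|\le4R|\Phi|$ on this line for large $m$. Laplace inversion and (A.2) then give (i) with $a=a_0/2$.

**Step 2: The class $\mathcal V$.** Choose $\eta\in(0,1)$ with $L/(1-\eta)<2K_\Sigma$. Set $\lambda_k=R(1-\eta+\eta k/m)$ for $k=1,\dots,m$, and

$$\hat F_m(s)=\frac{(1-s/R)^q}{s\prod_k(1+s/\lambda_k)}.$$

Since $\lambda_k\le R$, we have $|\hat F_m|\le|\Phi|/|s|$ on the line. The constant term of $F_m$ is one. Moreover $q/R\le L$ and $\sum1/\lambda_k<2K_\Sigma$, which gives (ii).

Taking residues, $F_m(t)=1+\sum_k(-1)^kc_ke^{-\lambda_kt}$, where

$$0<c_k=\Big(1+\frac{\lambda_k}R\Big)^q\prod_{l\ne k}\frac{\lambda_l}{|\lambda_l-\lambda_k|}\le\frac{2^m(m/\eta)^{m-1}}{(k-1)!\,(m-k)!}\le\Big(\frac{4e}\eta\Big)^m.$$

Also $F_m(0)=0$, because $q<m$. Take $A=8e/\eta$, so that $A^{-m}\sum c_k<1$.

Any finitely supported probability $\rho$ on $[0,\infty)$ with an atom at zero satisfies

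$$\int e^{-\lambda t}\rho(d\lambda)=\mathbb P_0(Y_t=0)$$

for an irreducible birth–death chain whose eigenvalues are the atoms of $\rho$. To obtain the chain, take the Jacobi matrix of $\rho$ with negative off-diagonal entries and conjugate it by its positive null vector.

Split the even indices into $p$ groups, the $j$th of size at most $mK_j/(2K_\Sigma)+1$. For each group, let $\rho$ put mass $A^{-m}c_k$ at its points $\lambda_k$ and the remaining mass at zero. Use the corresponding chain, started at $0$, as factor $j$, with $h_j=\bar v\mathbf 1_{\{0\}}$. By Lemma A.3 its access time is less than $K_j$ for large $m$. Build a second model from the odd indices in the same way.

The functions $f-\tilde f$ and $\bar vA^{-m}F_m$ have the same nonconstant terms, and both vanish at zero. This proves (iii).

**Step 3: The class $\mathcal V^{\rm gen}$.** Let $N=m/2$. Take one-directional cycles with $N$ and $N+1$ states, each jumping at rate $R$ and started at $0$. Their access times are at most $N/(2R)=L/4<K$. Set

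$$\hat F_m(s)=\frac{s\,(1-s/R)^q}{[(1+s/R)^N-1]\,[(1+s/R)^{N+1}-1]}.$$

On the line, $|1+s/R|\ge1+x$, so $|\hat F_m|\le4R|\Phi|$ for large $m$. The residue at zero tends to $4/L^2$, and $\hat F_m(s)\to se^{-\theta Ls}/(e^{Ls/2}-1)^2$ for $s>0$. This gives (ii).

All poles are simple and have the form $R(\zeta-1)$, where $\zeta^N=1$ or $\zeta^{N+1}=1$. At a nonzero pole, the nonvanishing bracket has modulus $|\zeta-1|\ge1/N$. So every residue is at most $2^m$ times a fixed polynomial in $m$.

On the corresponding cycle, $\mathbb E\zeta^{Y_t}=e^{R(\zeta-1)t}$. Hence $F_m(t)=\mathbb Eg(Y_t)-\mathbb E\tilde g(\tilde Y_t)$ for real functions $g,\tilde g$ bounded by $3^m$ when $m$ is large. Take $A=4$, $h=\bar v(\frac12+A^{-m}g)$ and $\tilde h=\bar v(\frac12+A^{-m}\tilde g)$. □

## B Derivation of Main Results

### B.1 The Option Surface

*Proof of Proposition 1.* (i) Fix $\xi$, and let $F_\xi(t)=\mathbb Ee^{i\xi X_t}-\mathbb Ee^{i\xi\tilde X_t}$. Approximate both terms by Lemma A.2(iii). The eigenvalues $\lambda_k$ of $-\Psi_N$ have nonnegative real parts, and domination gives

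$$\sum_k\operatorname{Re}\frac1{\alpha+i\omega+\lambda_k}=\operatorname{Re}\int_0^\infty e^{-(\alpha+i\omega)t}\operatorname{tr}e^{t\Psi_N}dt\le\operatorname{tr}(\alpha-Q_N)^{-1}.$$

By Lemma A.3, the eigenvalues of the two models together satisfy $d(\omega)\le4/\alpha+T^*+o(1)$, uniformly in $\omega$. Apply Lemma A.4(i) and let $N\to\infty$. By dominated convergence, (4.1) holds with $|F_\xi(\tau)|$ in place of $e(\tau)$.

The function $O(\tau,\cdot)-\tilde O(\tau,\cdot)$ is bounded and vanishes at $\pm\infty$. Applying $\partial_z^2+\partial_z$ to it gives the difference of the laws of $X_\tau$ and $\tilde X_\tau$. Plancherel's theorem therefore gives

$$e(\tau)^2=\frac1{2\pi}\int\frac{|F_\xi(\tau)|^2}{\xi^2(1+\xi^2)}\,d\xi,\tag{B.1}$$

where the two sides are finite or infinite together. Integrating the inequality for $F_\xi$ against this weight proves (4.1).

(ii) Take the one-factor pair of Lemma A.6, and put $w_m(\tau)=\int_0^\tau F_m$. Let the two price processes have spot variances $1+\epsilon h(Y)$ and $1+\epsilon\tilde h(\tilde Y)$, with no leverage and no price jumps. Then

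$$\mathbb Ee^{i\xi X_\tau}=\mathbb E\exp\Big\{-\tfrac12(\xi^2+i\xi)\Big(\tau+\epsilon\int_0^\tau h(Y_t)dt\Big)\Big\}.$$

By (B.1), $\epsilon^{-2}e(\tau)^2\le C\tau^{3/2}$. As $\epsilon\to0$, this quantity converges to $\tau^{-1/2}w_m(\tau)^2$ times a positive constant. The ratio of the two integrals in (4.1) thus tends to

$$\frac{\int_T^\infty e^{-2\alpha\tau}\tau^{-1/2}w_m^2\,d\tau}{\int_0^Te^{-2\alpha\tau}\tau^{-1/2}w_m^2\,d\tau}.$$

As $m\to\infty$, the denominator tends to zero by Lemma A.6(i). By the Cauchy–Schwarz inequality, the sum of numerator and denominator is at least

$$c\,\hat w_m(2\alpha)^2=c\,\hat F_m(2\alpha)^2/(2\alpha)^2,$$

which stays away from zero. The ratio is therefore unbounded. □

### B.2 Minimax Rates

*Proof of Propositions 2 and 3.* **Step 1: Stability.** For two curves $S,\tilde S$ in the class, put

$$F(t)=\int_0^t\tau\,[S(\tau)-\tilde S(\tau)]\,d\tau,\qquad\epsilon=\sup_{[0,T]}|F|.$$

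Then $F''=f-\tilde f$ and $S(\tau)-\tilde S(\tau)=F'(\tau)/\tau$. I claim that

$$\sup_{T\le\tau\le\infty}|S(\tau)-\tilde S(\tau)|\le C\epsilon^\gamma\tag{B.2}$$

holds on $\mathcal V$, with $\gamma=1$ if $T>4K_\Sigma$ and with some $\gamma\in(0,1]$ if $T>K_{\max}$. On $\mathcal V^{\rm gen}$ with $T>8K$, the claim is the same bound at $\tau=\infty$, with $\gamma=1$.

These conditions on $T$ are strict, so they survive a small increase in the access-time bounds. By Lemma A.2 it therefore suffices to treat finite chains.

The exponents of $F$ are zero, taken three times, and the nonzero eigenvalues of all the chains in both models. By Lemma A.3, the nonzero exponents are bounded away from zero, and

$$d(\omega)\le6/\alpha+4K_\Sigma\ \text{ on }\mathcal V,\qquad d(\omega)\le6/\alpha+8K\ \text{ on }\mathcal V^{\rm gen}.$$

Above the respective thresholds, Lemma A.4(ii) applies for large $\alpha$. The polynomial $F_0$ has degree at most two and $F_0''=S(\infty)-\tilde S(\infty)$. This proves both claims with $\gamma=1$.

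Now let $K_{\max}<T\le4K_\Sigma$, and choose $K'\in(K_{\max},T)$. Apply Lemma A.5 to each factor and integrate twice. This bounds $F$ uniformly on a fixed complex rectangle with real parts in $[K',6K_\Sigma]$. On the segment $[K',T]$ we have $|F|\le\epsilon$.

By the two-constants theorem for bounded analytic functions, $|F|\le C\epsilon^\gamma$ on a fixed neighborhood of $[T,5K_\Sigma]$, for some $\gamma\in(0,1]$. Cauchy's estimate gives (B.2) on $[T,5K_\Sigma]$. The case already proved, with $5K_\Sigma$ in place of $T$, gives it for all longer maturities.

**Step 2: Upper bounds.** The function $\tau[S(\tau)-\tilde S(\tau)]$ vanishes at zero and is uniformly Lipschitz over the class. Comparing $F$ with its Riemann sums gives

$$\epsilon\le J_n(S)+J_n(\tilde S)+C/n.\tag{B.3}$$

At the true curve, Doob's and Kolmogorov's inequalities give

$$\mathbb EJ_n^2\le4T^4\sigma_e^2/n,\qquad\mathbb P\big(J_n>T^2\sigma_e/\sqrt{n\beta}\big)\le\beta.$$

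Together with (B.2) and (B.3), the first inequality bounds the risk by $Cn^{-\gamma/2}$. The second gives the coverage of the band. Applying (B.2) and (B.3) to any two of its members gives its width.

**Step 3: Lower bounds.** Take $N(0,\sigma_e^2)$ errors. For any two models, Le Cam's two-point bound and Pinsker's inequality give

$$R_n^\infty\ge\frac{|S(\infty)-\tilde S(\infty)|}2\Big(1-\frac1{2\sigma_e}\Big[\sum_i\big(S(\tau_i)-\tilde S(\tau_i)\big)^2\Big]^{1/2}\Big).\tag{B.4}$$

Constant curves yield $R_n^\infty\ge cn^{-1/2}$.

If $T<4K_\Sigma$, or $T<8K$ for $\mathcal V^{\rm gen}$, use Lemma A.6 with the smallest admissible $m$ such that $\sqrt n\,\bar vA^{-m}e^{-am}\le\sigma_e$. Then

$$R_n^\infty\ge cA^{-m}\ge c'n^{-\gamma_2},\qquad\gamma_2=\frac{\log A}{2(\log A+a)}<\frac12.$$

Finally, let $T\le K_{\max}$. Set the variance rates of all factors to zero, except for one with bound $K_{\max}$. For that factor, choose $K'<K_{\max}$ and take a birth–death chain on $\{0,\dots,N\}$. It starts at $0$, moves up at rate $N/K'$ and moves down at rate $\eta$. Let $h=\bar v\mathbf 1_{\{N\}}$.

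As $\eta\to0$, all $N$ nonzero eigenvalues tend to $N/K'$. Hence the access time tends to $K'$, and $S(\infty)\to\bar v$. The hitting time of $N$ stochastically dominates a sum $G_N$ of $N$ independent exponential variables of mean $K'/N$. Thus

$$S(\tau)\le\bar v\,\mathbb E(1-G_N/K_{\max})^+\qquad\text{for }\tau\le T.$$

The right side is arbitrarily small when $K'$ is close to $K_{\max}$ and $N$ is large. Applying (B.4) with $\tilde S=0$ gives $R_n^\infty\ge\bar v/2$. □

*Remark B.1.* The examples used for Proposition 2 are birth–death chains with monotone $h$, and their access times are strictly below the bounds. Such a chain is a Brownian motion time-changed by the integral of its local time against an atomic speed measure.

Approximate that measure weakly by smooth positive densities on the interval spanned by its atoms. Approximate a monotone continuous interpolation of $h$ uniformly by smooth functions with values in $(0,\bar v)$ and nonvanishing derivative. Brownian local time is continuous in space, so the clocks and accumulated variances converge. The swap rates, including the one at $\tau=\infty$, converge as well, and so do the access times. The lower bounds therefore hold when each $V=h(Y)$ is a reflected diffusion with smooth coefficients.

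### B.3 Known Dynamics

*Proof of Proposition 4.* Put $Y$ in natural scale, with speed measure $\pi$ and initial state $0$. I use three classical facts (Itô and McKean (1965), Kotani and Watanabe (1982)).

(a) The mean round-trip time between $x$ and $y$ is $|x-y|$. The Green operator of $Y$ killed at $0$ has trace $\int|y|\pi(dy)$. Hence $K(Y)<\infty$ exactly when this trace is finite. The resolvents of the killed and unkilled processes differ by an operator of rank one.

(b) The resolvent has a symmetric density $r_s$ with respect to $\pi$, and $r_s(y,0)\le r_s(0,0)<\infty$. There is a positive measure $\rho$ on $[0,\infty)$, with $\rho(\{0\})=1$, such that

$$\mathbb E_0[r_s(Y_t,0)]=\int\frac{e^{-\lambda t}}{s+\lambda}\,\rho(d\lambda)\qquad\text{for }t\ge0.$$

(c) Up to an additive constant, $1/[s\,r_s(0,0)]$ is the sum of the Stieltjes transforms of two positive measures. Their supports are the spectra of minus the killed generators on the two sides of $0$, and each of these spectra is simple.

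Suppose first that $K(Y)<\infty$. By (a), the resolvent is of trace class. So there is an eigenbasis whose nonzero eigenvalues satisfy $\sum1/\lambda_k<\infty$. Choose $\alpha$ with

$$6/\alpha+2\sum_k1/(\alpha+\lambda_k)<T.$$

Lemma A.4(ii) then gives (B.2) with $\gamma=1$ whenever $h-\tilde h$ is a finite sum of eigenfunctions. By (b),

$$\int_0^\tau|\mathbb Eg(Y_t)|\,dt\le e^\tau r_1(0,0)\|g\|_{L^2(\pi)},$$

so the bound extends to all $h-\tilde h$. Step 2 above gives $R_n=O(n^{-1/2})$.

Conversely, suppose that $\sqrt n\,R_n^\infty$ is bounded along a subsequence. For bounded $g$, write $f_g(t)=\mathbb Eg(Y_t)$ and $S_g(\tau)=\tau^{-1}\int_0^\tau f_g$. Apply (B.4) to the variance rates $\bar v/2\pm cg/\sqrt n$, pass to the limit and optimize over $c$. With Hardy's inequality, this gives

$$|\pi(g)|\le C\|S_g\|_{L^2[0,T]}\le2C\|f_g\|_{L^2[0,T]},$$

with $C$ independent of $g$. By the Riesz theorem, some $u\in L^2[0,T]$ satisfies $\pi(g)=\int_0^Tuf_g\,dt$ for all bounded $g$. Taking $g=r_s(\cdot,0)$ yields

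$$\frac1s=\int\frac{\hat u(\lambda)}{s+\lambda}\,\rho(d\lambda)\qquad\text{for all }s>0.$$

Uniqueness of Stieltjes transforms shows that $\hat u(0)=1$ and that $\hat u$ vanishes on the rest of the support of $\rho$.

The function $\hat u$ is entire and bounded on the right half-plane. By the Blaschke condition, the nonzero support of $\rho$ is a discrete set with summable reciprocals. Thus $r_s(0,0)$ is meromorphic in $s$, and its zeros interlace its poles. By (c), the spectra of the two killed processes lie among the negatives of these zeros. Their reciprocals are summable, and (a) gives $K(Y)<\infty$. □

### B.4 Forward Variance

*Proof of Proposition 5.* For finite chains, the two curves have the same exponents and the same constant term. So $G$ is a combination of the functions $e^{-\lambda_k\tau}$, where $\lambda_k>0$ and $\sum1/\lambda_k$ is the sum of the access times. Lemma A.4(i), followed by $\alpha\to0$, proves the first inequality.

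For general factors, use Lemma A.2 with both initial states. The approximating functions $G_N$ are uniformly bounded and converge pointwise to $G$. The negative parts of the integrands are bounded and lie in a fixed bounded interval, so Fatou's lemma passes the inequality to the limit. The second inequality follows as in Lemma A.4(i).

For sharpness, let $p=1$ and $T<2K_1$. Apply Step 2 of Lemma A.6 with $K_1/2$ in place of $K_\Sigma$. Its $m$ exponents satisfy $\sum1/\lambda_k<K_1$. Take one birth–death chain whose nonzero eigenvalues are these exponents, with eigenfunctions $\phi_k$. Then

$$\phi_k(0)-\phi_k(1)=\lambda_k\phi_k(0)/Q_{01}\ne0.$$

For the initial states $0$ and $1$, we can therefore choose $h=\bar v/2+\sum b_k\phi_k$, with small $b_k$, so that $G$ is a nonzero multiple of $F_m'$.

By Lemma A.6(i), $F_m'\to0$ uniformly on $[0,T]$. Its Laplace transform at $1$ equals $\hat F_m(1)$, so its $L^2$ norm stays away from zero. Hence

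$$\liminf_{m\to\infty}\frac{\int_0^\infty\tau\,G^2\,d\tau}{\int_0^\infty G^2\,d\tau}\ge T.$$

Since $T<2K_1$ was arbitrary, the factor $2$ cannot be lowered. □
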